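# Witnessing Macro Dependencies under Few Interventions in a C-DMG over ADMGs

Claude

*Autonomous unpublished manuscript*

## Abstract

A cluster-directed mixed graph (C-DMG) summarizes an unknown acyclic directed mixed graph (ADMG) and may contain cycles. Ferreira and Assaad showed that an instance of a do-calculus rule that fails in a C-DMG also fails in some compatible ADMG, and that two variables per cluster are enough for this. Their ADMG depends on the instance. We study how large the clusters must be for a *single* compatible ADMG to witness every failure whose background intervention involves at most $k$ clusters. For $k=1$, the worst-case size over C-DMGs with $n$ clusters is $\Theta(\log n/\log\log n)$. The lower bound comes from an explicit C-DMG of bounded degree without hidden confounding, and it uses only marginal dependencies under an intervention on one cluster. For every $k\ge1$, size $O(k\log^3 n)$ suffices. When $n/k$ exceeds an absolute constant, size $\Omega\big(k\log(n/k)/(\log\log(n/k))^2\big)$ can be necessary.

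## 1 Introduction

The do-calculus (Pearl, 1995) derives equalities between interventional distributions from a causal graph. When only the relations between groups of variables are known, that graph has to be replaced by a graph over clusters. Anand et al. (2023) extended the do-calculus to acyclic cluster graphs, and Ferreira and Assaad (2025b) extended it to summary causal graphs. For general C-DMGs over ADMGs, Ferreira and Assaad (2025a) proved that each failure of a rule is reproduced in some compatible ADMG, and stressed that clusters of size two are enough. Yvernes et al. (2025) allowed singleton clusters on cycles and showed that sizes above three never affect whether a given rule holds in all compatible ADMGs.

These results choose a new ADMG for every instance of a rule. A real system, however, has one ADMG. Learning a C-DMG from experiments, or rejecting one because a predicted dependence is absent, presupposes that this one ADMG can exhibit all the predicted dependencies together. Faithfulness is known to fail for particular groupings of particular graphs (Parviainen and Kaski, 2017; Wahl et al., 2024). We ask when the cluster sizes force it to fail in *every* compatible ADMG.

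Experiments usually manipulate few clusters. We therefore bound by $k$ the number of clusters in the background intervention, that is, the intervention present on both sides of a rule. For C-DMGs with $n$ clusters, we prove the following.

- For $k=1$, an explicit C-DMG requires clusters of size $\Omega(\log n/\log\log n)$. Neither of the constants two and three extends to simultaneous completeness with one intervened cluster.
- This rate is exact: for $k=1$, size $O(\log n/\log\log n)$ suffices for every C-DMG.
- For all $1\le k\le n$, the worst-case size is linear in $k$ up to a factor $O(\log^3 n)$. For $k\le n^{1-\varepsilon}$ with $\varepsilon>0$ fixed, a factor $\Omega(\log n/(\log\log n)^2)$ is unavoidable.

The proofs pass through a combinatorial problem: list the vertices of a directed graph, with few repetitions, so that every connection surviving $k$ deletions is realized by a surviving path that appears in the list as a subsequence. The closest lower bounds we know concern non-adaptive Bellman–Ford algorithms (Eppstein, 2023; Hu and Kozma, 2024). There the list must contain all simple paths, which corresponds to unbounded $k$. Fault-tolerant preservers (Baswana et al., 2016; Hoppenworth et al., 2025) minimize the number of edges and do not require acyclicity. Acyclic covers and projections (Assadi et al., 2025; Haeupler et al., 2026) copy vertices in order to approximate distances or flows, whereas here all copies of a vertex are deleted together.

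Section 2 defines witnesses. Section 3 treats one intervened cluster, Section 4 treats several, and Section 5 discusses limitations. The appendix contains the proofs.

## 2 Notation and Definitions

Logarithms are in base two.

**Definition 1 (C-DMG over ADMGs; Ferreira and Assaad, 2025a).** Let the variables of an ADMG $\mathcal G$ be partitioned into clusters. The associated C-DMG $\mathcal G^c$ has the clusters as vertices. It has an edge $C\to C'$ (resp. $C\leftrightarrow C'$) exactly when $\mathcal G$ has such an edge from a variable of $C$ to a variable of $C'$. We then call $\mathcal G$ *compatible* with $\mathcal G^c$.

Cycles and self-loops are allowed in $\mathcal G^c$. We regard $\mathcal G^c$ as given and the cluster sizes as free. A set of clusters and the union of its members share the same symbol.

A walk is *active* given $\mathbb S$ if its endpoints and non-colliders lie outside $\mathbb S$ and its colliders lie in $An(\mathbb S)$, the set of ancestors of $\mathbb S$ (which includes $\mathbb S$). Two sets are *d-separated* given $\mathbb S$ if no active path joins them, and *d-connected* otherwise. An overline on a set removes the edges with an arrowhead in that set. An underline removes the directed edges with their tail in it.

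**Definition 2 (Instance).** An instance consists of a rule of the do-calculus and disjoint sets of clusters $(\mathbb X,\mathbb Y,\mathbb Z,\mathbb W)$. Its *order* is the number of clusters in $\mathbb Z$. It *applies* in $\mathcal G^*\in\{\mathcal G,\mathcal G^c\}$ if $\mathbb X$ and $\mathbb Y$ are d-separated given $\mathbb Z\cup\mathbb W$ in the graph listed below, and it *fails* otherwise.

| Rule | Equality | Graph |
|---|---|---|
| 1 | $P(y\mid do(z),x,w)=P(y\mid do(z),w)$ | $\mathcal G^*_{\overline{\mathbb Z}}$ |
| 2 | $P(y\mid do(z),do(x),w)=P(y\mid do(z),x,w)$ | $\mathcal G^*_{\overline{\mathbb Z}\,\underline{\mathbb X}}$ |
| 3 | $P(y\mid do(z),do(x),w)=P(y\mid do(z),w)$ | $\mathcal G^*_{\overline{\mathbb Z}\,\overline{\mathbb X(\mathbb W)}}$ |

Here $\mathbb X(\mathbb W)=\mathbb X\setminus An(\mathbb W)$, computed in $\mathcal G^*_{\overline{\mathbb Z}}$.

**Definition 3 (Witness).** A compatible ADMG is a *$k$-witness* of $\mathcal G^c$ if every instance of order at most $k$ that fails in $\mathcal G^c$ also fails in it. Let $\sigma_k(n)$ be the least $s$ such that every C-DMG with $n$ clusters has a $k$-witness whose clusters have size at most $s$.

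The sets $\mathbb X,\mathbb Y,\mathbb W$ are unrestricted. Adding isolated variables to the clusters of a witness gives another witness, so witnesses exist for all prescribed sizes of at least $\sigma_k(n)$.

**Definition 4 (Robust word).** A *word* for a directed graph $D$ is a finite sequence of its vertices. Its *multiplicity* is the largest number of occurrences of one vertex. It *carries* a directed walk if the vertex sequence of the walk is a subsequence of the word. It is *$k$-robust* if, whenever $|Z|\le k$ and $t$ is reachable from $s$ in $D-Z$, it carries a directed walk from $s$ to $t$ that avoids $Z$. The case $s=t$ is included.

Finally, $\widehat D$ denotes the C-DMG obtained from $D$ by adding a new cluster $\hat s$ and an edge $\hat s\to s$ for each vertex $s$.

## 3 Witnesses for One Intervened Cluster in a C-DMG over ADMGs

Without a background intervention, a constant size suffices (see Properties 2 and 4). This section shows that one intervened cluster already requires unbounded sizes, and then determines their growth.

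### 3.1 A lower bound from nested ladders

**Definition 5 (Nested ladder).** Fix $h\ge2$. A *block* $B$ of height $0$ is a single vertex $\mathrm{in}(B)=\mathrm{out}(B)$, called a *leaf*. A block $B$ of height $j\ge1$ consists of two new vertices $\mathrm{in}(B)$ and $\mathrm{out}(B)$, disjoint blocks $B_1,\dots,B_h$ of height $j-1$, and the edges
$$\mathrm{in}(B)\to\mathrm{in}(B_1),\qquad \mathrm{out}(B_h)\to\mathrm{out}(B),$$
$$\mathrm{out}(B_i)\to\mathrm{in}(B_{i+1}),\qquad \mathrm{out}(B_{i+1})\to\mathrm{in}(B_i)\qquad(1\le i<h).$$
The *nested ladder* $L_h$ is the block of height $h$.

The graph $L_h$ has $h^h$ leaves and at most $3h^h$ vertices. Thus $\widehat L_h$ has at most $6h^h$ clusters, each with at most three parents and two children, and it has no bidirected edge.

Number the vertices recursively in the order $\mathrm{in}(B),B_1,\dots,B_h,\mathrm{out}(B)$. The *reversal* of a block $B$ of positive height lists the leaves of $B_h$, then those of $B_{h-1}$, and so on down to $B_1$, each group in increasing order.

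**Example 1.** Call the leaves of $L_2$ $a<b<c<d$. The blocks of height one have reversals $ba$ and $dc$, and the block of height two has reversal $cdab$. Each height reverses one scale and keeps all smaller scales in their original order.

After an intervention on $\mathrm{in}(B)$, every directed walk from $\mathrm{in}(B_h)$ to $\mathrm{out}(B_1)$ follows the reversal of $B$. Reversals of different heights disagree so much that an acyclic graph must realize them with mostly different variables.

**Theorem 1 (Lower bound for one intervened cluster).** *Let $\mathcal G$ be compatible with $\widehat L_h$, and suppose that its leaf clusters have average size less than $(h+1)/2$. Then there are three clusters $X,Y,Z$ such that $\widehat L_h$ has a directed path from $X$ to $Y$ avoiding $Z$, while Rule 1 applies to $(\{X\},\{Y\},\{Z\},\emptyset)$ in $\mathcal G$. Moreover, $\sigma_1(n)\ge(h+1)/2$ whenever $n\ge6h^h$, so*
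$$\sigma_1(n)=\Omega(\log n/\log\log n).$$

Every structural causal model with such a graph makes $X$ and $Y$ independent under $do(z)$, whatever its mechanisms and the domains of its variables. The C-DMG predicts a dependence. For instance, with three variables per cluster, no model compatible with $\widehat L_6$ is faithful to it in all single-cluster experiments.

### 3.2 A matching upper bound

Up to a constant factor, no C-DMG is harder than the nested ladder, even with bidirected edges, self-loops and arbitrary conditioning sets.

**Theorem 2 (Exact rate for one intervened cluster).** *Every C-DMG with $n$ clusters has a $1$-witness with clusters of size $O(\log n/\log\log n)$. Hence*
$$\sigma_1(n)=\Theta(\log n/\log\log n).$$

The proof repeatedly cuts a dominator tree into pieces that are $b$ times smaller. Each level costs a constant number of variables per cluster, plus $O(b)$ variables that all levels can share. The total is $O(b+\log_b n)$.

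## 4 Witnesses When Considering the Number of Intervened Clusters

The next theorem shows that the logarithmic cost of Section 3 is paid again, up to a $\log\log$ factor, for each further intervened cluster.

**Theorem 3 (Lower bound for $k$ intervened clusters).** *There are absolute constants $c,C>0$ such that, for all $k\ge1$ and $n\ge Ck$,*
$$\sigma_k(n)\ \ge\ c\,k\,\frac{\log(n/k)}{(\log\log(n/k))^2}.$$
*This holds already for C-DMGs without bidirected edges and for instances of Rule 1 with $\mathbb W=\emptyset$.*

There are about $n^k$ possible background interventions, and reserving separate variables for each would give clusters of about that size. Far fewer are needed.

**Theorem 4 (Upper bound for $k$ intervened clusters).** *There is an absolute constant $C'$ such that, for all $k,n\ge1$,*
$$\sigma_k(n)\ \le\ \min\{\,C'k\log^3(2n),\ n+2\,\}.$$

Since $\sigma_k(n)$ is nondecreasing in $k$, Theorem 3 gives $\sigma_k(n)=\Omega(k)$ for all $k\le n$. In particular, unrestricted interventions have the exact rate $\sigma_n(n)=\Theta(n)$.

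## 5 Conclusion and discussion

We measured how far the completeness theorem for C-DMGs can be strengthened by asking for one ADMG in place of one per instance. The constant two becomes $\Theta(\log n/\log\log n)$ for one intervened cluster. For $k$ intervened clusters it becomes linear in $k$, up to logarithmic factors.

This work has three limitations. First, for $2\le k=o(n)$ the logarithmic factors in our bounds do not match. Second, the upper bounds are graphical: they give an ADMG in which the rules fail, and we do not construct a distribution that violates all the corresponding equalities. Third, the results concern instances of the rules, and they do not decide whether a given macro causal effect is identifiable.

## A Appendix

### A.1 Useful definitions and properties

An active walk yields an active path with the same endpoints (Ferreira and Assaad, 2025a, Property 2). We also use a standard extension of this fact.

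(W) Let $\mathbb A,\mathbb Y,\mathbb S$ be disjoint. If a walk from $\mathbb A$ to $\mathbb Y$ has its non-colliders outside $\mathbb S$ and its colliders in $An(\mathbb A\cup\mathbb Y\cup\mathbb S)$, then $\mathbb A$ and $\mathbb Y$ are d-connected given $\mathbb S$.

Indeed, a collider outside $An(\mathbb S)$ has a directed path to $\mathbb A$ or to $\mathbb Y$ that avoids $\mathbb S$. Replacing the corresponding end of the walk by this path reduces the number of such colliders.

The next property is the reformulation of the rules through an intervention vertex (Pearl, 1995). We check that it holds in the presence of cycles.

**Property 1.** *Let $\Gamma=\mathcal G^*-\mathbb Z$, and let $\Gamma^+$ be $\Gamma$ with a new vertex $I$ and an edge from $I$ to each vertex of $\mathbb X$. Then:*

1. *Rule 1 fails if and only if $\mathbb X$ and $\mathbb Y$ are d-connected given $\mathbb W$ in $\Gamma$.*
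2. *Rule 2 fails if and only if $I$ and $\mathbb Y$ are d-connected given $\mathbb X\cup\mathbb W$ in $\Gamma^+$.*
3. *Rule 3 fails if and only if $I$ and $\mathbb Y$ are d-connected given $\mathbb W$ in $\Gamma^+$.*

*Proof.* In each rule, the vertices of $\mathbb Z$ are conditioned on and receive no arrowhead, so they can be deleted. This proves item 1.

For item 2, take an active path in $\Gamma_{\underline{\mathbb X}}$ that meets $\mathbb X$ only in its first vertex $x$. It has an arrowhead at $x$, so prepending $I\to x$ gives a path that is active given $\mathbb X\cup\mathbb W$.

Conversely, take such a path from $I$, and fix for each collider a shortest directed path to $\mathbb X\cup\mathbb W$. Let $v$ be the last collider whose fixed path ends in $\mathbb X$. It exists because the vertex after $I$ is one. Follow the fixed path of $v$ backwards from $\mathbb X$, and then the original path to $\mathbb Y$. Neither this walk nor the fixed paths of its colliders use a directed edge with tail in $\mathbb X$. The walk is therefore active given $\mathbb W$ in $\Gamma_{\underline{\mathbb X}}$.

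For item 3, take an active path from $x\in\mathbb X$ in $\Gamma_{\overline{\mathbb X(\mathbb W)}}$. If it has an arrowhead at $x$, then $x\in An(\mathbb W)$. Prepending $I\to x$ thus keeps it active.

Conversely, take an active path from $I$, and let $x$ be its last vertex in $\mathbb X$. If the edge after $x$ has an arrowhead at $x$, then $x$ is a collider or an ancestor of an earlier collider, so $x\notin\mathbb X(\mathbb W)$. Hence the part of the path from $x$ onwards survives in $\Gamma_{\overline{\mathbb X(\mathbb W)}}$. So does every directed path to $\mathbb W$. ∎

**Property 2 (From words to witnesses).** *If the directed part of $\mathcal G^c$ has a $k$-robust word $w$ of multiplicity $s$, then $\mathcal G^c$ has a $k$-witness with clusters of size at most $s+2$.*

*Proof.* List all clusters once, list them again, and append $w$. Create one variable for each position, and denote the first two variables of a cluster $C$ by $C^0$ and $C^1$. For each edge $C\to C'$, draw an edge from every variable of $C$ to every later variable of $C'$. For each edge $C\leftrightarrow C'$, draw all bidirected edges between distinct variables of $C$ and $C'$. The result is a compatible ADMG $\mathcal G$.

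Suppose that an instance of order at most $k$ fails in $\mathcal G^c$. Property 1 gives a path $\pi$ from $\mathbb A$ to $\mathbb Y$ that is active given $\mathbb S$ after deleting $\mathbb Z$, where $(\mathbb A,\mathbb S)$ is $(\mathbb X,\mathbb W)$, $(\{I\},\mathbb X\cup\mathbb W)$ or $(\{I\},\mathbb W)$. Lift each edge of $\pi$ by placing a tail at $C$ on $C^0$ and an arrowhead at $C$ on $C^1$. The vertex $I$ lifts to itself. Consecutive lifted edges meet at every fork and every collider.

A collider $C$ lies in $\mathbb S$ or has a child from which $\mathbb S$ is reachable in $\mathcal G^c-\mathbb Z$. By robustness, $C^1\in An(\mathbb S)$ in $\mathcal G-\mathbb Z$.

Now let $C$ have one arrowhead and one tail on $\pi$. Following $\pi$ from that tail leads to a collider or an endpoint. So $C$ has a child $C'$ from which $\mathbb A\cup\mathbb Y\cup\mathbb S$ is reachable in $\mathcal G^c-\mathbb Z$. By robustness, some occurrence $V$ of $C'$ in $w$ lies in $An(\mathbb A\cup\mathbb Y\cup\mathbb S)$ in $\mathcal G-\mathbb Z$. Join the two lifted edges at $C$ by $C^1\to V\leftarrow C^0$.

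The resulting walk satisfies (W), and Property 1 shows that the instance fails in $\mathcal G$. ∎

**Property 3 (From witnesses to words).** *Let $\mathcal G$ be compatible with $\widehat D$, possibly with isolated clusters added. Read the clusters along a topological order of $\mathcal G$, and let $w$ be the subsequence of those in $D$. If Rule 1 fails in $\mathcal G$ for $(\{\hat s\},\{t\},Z,\emptyset)$, where $s$, $t$ and $Z$ lie in $D$, then $w$ carries a walk from $s$ to $t$ avoiding $Z$. In particular, if $\mathcal G$ is a $k$-witness, then $w$ is $k$-robust.*

*Proof.* Failure gives a path without colliders from $\hat s$ to $t$ in $\mathcal G-Z$. No variable of $\hat s$ receives an arrowhead, so the path is directed and its second vertex belongs to $s$. This proves the first claim. For the second, the instance fails in $\widehat D$ whenever $t$ is reachable from $s$ in $D-Z$. ∎

From now on all graphs, walks and paths are directed, and *component* means strongly connected component. Carried walks compose: if $w$ carries a walk ending at $x$, and $w'$ carries a walk starting at $x$ or at a child of $x$, then $ww'$ carries their concatenation.

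A *double tree* of a strongly connected graph consists of a spanning in-tree and a spanning out-tree with a common root. Its *word* is a topological order of the in-tree followed by one of the out-tree. This word carries a walk through the root from any vertex to any vertex. The following consequence is folklore.

**Property 4.** *Every graph $D$ has a $0$-robust word $w_0(D)$ of multiplicity at most $2$.*

*Proof.* Concatenate double-tree words of the components in topological order. ∎

### A.2 Proof of Theorem 1

For a block $B$ of positive height, put $s_B=\mathrm{in}(B_h)$ and $t_B=\mathrm{out}(B_1)$. In the numbering of $L_h$, consecutive vertices are joined by a forward edge, and all other edges go backwards.

**Property 5.** *There is a path from $s_B$ to $t_B$ inside $B_1\cup\dots\cup B_h$. Every walk from $s_B$ to $t_B$ that avoids $\mathrm{in}(B)$ contains the reversal of $B$ as a subsequence.*

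*Proof.* The path traverses $B_h,\dots,B_1$, each in increasing order.

The set $B_1\cup\dots\cup B_h$ can be entered only from $\mathrm{in}(B)$, so a walk as in the statement never leaves it. The walk changes sub-block only along edges $\mathrm{out}(B_i)\to\mathrm{in}(B_{i\pm1})$. It therefore first enters the sub-blocks in the order $B_h,\dots,B_1$. During its first stay in $B_i$ it goes from $\mathrm{in}(B_i)$ to $\mathrm{out}(B_i)$. Forward edges advance by one, so this stay contains all vertices of $B_i$ in increasing order as a subsequence. ∎

**Property 6.** *A word that contains all reversals of $L_h$ as subsequences has at least $\ell_h=(h+1)h^h/2$ occurrences of leaves.*

*Proof.* Fix one embedding of each reversal. For $1\le j\le h$, let $P_j$ be the set of positions used by the reversals of height $j$. It contains exactly one occurrence of each leaf, so $|P_j|=h^h$.

Let $i<j$ and let $B$ have height $i$. The leaves of $B$ appear in increasing order in $P_j$. Two leaves from different sub-blocks $B_1,\dots,B_h$ appear in decreasing order in $P_i$. Hence the leaves of $B$ that have the same position in $P_i$ and $P_j$ all lie in one of these $h$ sub-blocks. Summing over $B$ gives $|P_i\cap P_j|\le h^{h-1}$. Therefore
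$$\Big|\bigcup_j P_j\Big|\ \ge\ h\cdot h^h-\binom h2h^{h-1}=\ell_h.\qquad∎$$

Let $\mathcal G$ be as in Theorem 1, and let $w$ be its word from Property 3. By Property 6, $w$ misses the reversal of some block $B$. By Property 5, it carries no walk from $s_B$ to $t_B$ avoiding $\mathrm{in}(B)$, although $L_h$ contains one. Property 3 proves the claim with $X=\hat s_B$, $Y=t_B$ and $Z=\mathrm{in}(B)$.

The argument is unchanged if isolated clusters are added. The largest $h$ with $6h^h\le n$ is $(1+o(1))\log n/\log\log n$. ∎

### A.3 Proof of Theorem 2

By Property 2, it suffices to construct a $1$-robust word for a graph $D$ with at most $n$ vertices. Concatenating $1$-robust words of the components in topological order gives a $1$-robust word. We may therefore assume that $D$ is strongly connected. As in Georgiadis et al. (2020), we analyze a deletion through the dominators of $D$ and of its reverse.

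Fix a vertex $\rho$. A vertex $u$ *dominates* $x$ if every path from $\rho$ to $x$ contains $u$. Domination is the ancestor relation of a tree rooted at $\rho$, the *dominator tree*. In this subsection, ancestors and parents refer to that tree. Let $\Delta(u)$ be the set of vertices dominated by $u$, and put $\Delta^\circ(u)=\Delta(u)\setminus\{u\}$. Let $\tau$ be a topological order of a spanning out-tree of $D$ rooted at $\rho$. We use two facts.

(D1) Every edge with its head in $\Delta^\circ(u)$ has its tail in $\Delta(u)$. Otherwise the head could be reached from $\rho$ without $u$. Consequently, a walk that avoids $u$ and ends in $\Delta^\circ(u)$ lies in $\Delta^\circ(u)$.

(D2) For $x\in\Delta(u)$, the word $\tau$ carries a path from $u$ to $x$ inside $\Delta(u)$. Indeed, the out-tree path to $x$ contains $u$, and (D1) applies to the part after $u$.

A *plan* is a word that may also use a symbol $\star$, which stands for a copy of $\tau$. Let $Q$ be a connected subtree of the dominator tree. A *task in $Q$* is a pair $(z,P)$, where $z\in Q$ and $P$ is a path of $D$ inside $Q\cap\Delta^\circ(z)$. A plan *serves* this task if it carries a walk that avoids $z$ and has the same endpoints as $P$.

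**Property 7.** *Let $b\ge2$ be an integer. There is a set $M\subseteq Q$ whose removal cuts the tree $Q$ into pieces of at most $|Q|/b$ vertices, together with a plan that serves every task in $Q$ that is not a task in one of the pieces. The plan consists of at most $4b+2$ stars and of vertices of $Q$, each written at most five times.*

*Proof.* Repeatedly mark a lowest vertex whose remaining subtree has more than $|Q|/b$ vertices, and cut off that subtree. Fewer than $b$ vertices are marked. Mark the root of $Q$ as well, and close the marked set under lowest common ancestors. The resulting set $M$ has at most $2b$ vertices, and the pieces have the required size. By closure, each piece contains the parent of at most one marked vertex.

*Tasks with $z$ marked.* For $m\in M$, let $Q_m$ be the set of vertices of $Q$ whose nearest marked proper ancestor is $m$. Then $Q\cap\Delta^\circ(m)$ is the disjoint union of $Q_m$ and the sets $Q\cap\Delta^\circ(p)$ for $p\in M\cap Q_m$.

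Let $A_m$ be the induced graph $D[Q_m]$, with an extra edge $p\to y$ whenever $p\in M\cap Q_m$, $y\in Q_m$, and $D$ has an edge from $\Delta(p)$ to $y$. Let $\alpha_m$ be $w_0(A_m)$ with a star inserted after each occurrence of a marked vertex. Let $\alpha$ be the concatenation of the $\alpha_m$, with descendants before ancestors. It writes each vertex at most twice and has at most $4b$ stars.

Consider a task $(m,P)$ in which $P$ starts in $Q_m$. By (D1), $P$ enters a set $\Delta^\circ(p)$ only from $p$. Its vertices in $Q_m$ therefore form a walk in $A_m$, ending at some vertex $y$. Either $P$ ends at $y$, or $y$ is marked and $P$ ends in $\Delta^\circ(y)$. The word $w_0(A_m)$ carries a walk of $A_m$ from the start of $P$ to $y$. By (D2), the inserted stars expand its extra edges and supply the final part, all inside $\Delta^\circ(m)$. Thus $\alpha_m$ serves the task.

It follows by induction that the prefix of $\alpha$ ending with $\alpha_m$ serves every task $(m,P)$. Indeed, suppose that $P$ starts in $\Delta^\circ(p)$ with $p\in M\cap Q_m$. Its maximal initial part in $\Delta^\circ(p)$ is served by the prefix ending with $\alpha_p$, through a walk that stays in $\Delta^\circ(p)$ by (D1). The rest of $P$, if any, starts in $Q_m$ and is served by $\alpha_m$.

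*Tasks with $z$ unmarked.* Consider a piece $J$ that contains the parent of a marked vertex $p$. Let $\Sigma$ be the set of ancestors of $p$ in $J$, and put $\beta_J=w_0(D[J\setminus\Sigma])$.

For $z\in\Sigma$, let $F_z$ be the set of vertices reachable from $p$ inside $(J\cup\Delta(p))\cap\Delta^\circ(z)$. These sets contain $\Delta(p)$ and grow as $z$ moves up the tree. Starting from $\Delta(p)$, explore them in this order, adding one vertex at a time along an edge from a vertex already present. Let $\gamma_J$ list the added vertices, which all belong to $J$. Each $F_z\setminus\Delta(p)$ is a prefix of $\gamma_J$. By (D2), $\star\gamma_J$ therefore carries a walk inside $F_z$ from $p$ to any vertex of $F_z$.

Let $\beta$ and $\gamma$ be the concatenations of these words over all such pieces. Our plan is
$$\alpha\,\beta\,{\star}\,{\star}\,\gamma,$$
and it has the stated size.

Let $(z,P)$ be a task in $Q$, with $z$ in a piece $J$ and $P\not\subseteq J$. Then $J$ contains the parent of a marked vertex $p$, and $z\in\Sigma$. Moreover, $P$ lies in $J\cup\Delta(p)$ and meets $\Delta(p)$. In particular, $P$ ends in $F_z$.

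Let $P_0$ be the maximal initial part of $P$ that avoids $\Sigma\cup\{p\}$. By (D1), it consists of a part in $\Delta^\circ(p)$ followed by a part in $J\setminus\Sigma$, and either part may be empty. The words $\alpha$ and $\beta$ carry replacements for these parts inside the same two sets, hence avoiding $z$. If $P_0=P$, we are done.

Otherwise, the next vertex $u$ of $P$ dominates $p$ and lies in $\Delta^\circ(z)$. The first displayed star carries a path from $u$ to $p$ inside $\Delta(u)\subseteq\Delta^\circ(z)$. Then $\star\gamma$ carries a walk from $p$ to the end of $P$ inside $F_z$. ∎

Apply Property 7 to the whole dominator tree, and then recursively to the pieces. Every task in the whole tree is served by one of the resulting plans. Each vertex belongs to at most $1+\log_b n$ of the subtrees processed.

Pad all plans to exactly $4b+2$ stars. Two such plans $u_0\star u_1\star\cdots$ and $v_0\star v_1\star\cdots$ are both subsequences of $u_0v_0\star u_1v_1\star\cdots$, which has the same number of stars. Merge all plans in this way and replace the stars by $\tau$. The resulting word $w^+$ serves every task and has multiplicity at most
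$$5(1+\log_b n)+4b+2.$$
Let $w^-$ be obtained by applying the same construction to the reverse of $D$ and reading the result backwards.

We now use a theorem of Georgiadis and Tarjan (2016): if every vertex is reachable from $\rho$, there are two spanning out-trees rooted at $\rho$ whose paths to any vertex $x$ share only the dominators of $x$. Applied to the reverse graph, it also gives two in-trees. Let $w^\rho$ consist of topological orders of the two in-trees followed by those of the two out-trees.

The word $w^+w^-w^\rho$ is $1$-robust. To see this, let $P$ be a path from $s$ to $t$ avoiding $z$.

- If $z$ dominates $t$, then $(z,P)$ is a task by (D1), and $w^+$ serves it.
- If $z$ dominates $s$ in the reverse graph, the same argument applies to $w^-$.
- Otherwise, one in-tree path from $s$ to $\rho$ and one out-tree path from $\rho$ to $t$ avoid $z$, and $w^\rho$ carries their concatenation.

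The word $w^\rho$ also handles the case without deletion. Taking $b=\max\{2,\lceil\sqrt{\log n}\,\rceil\}$ gives multiplicity $O(\log n/\log\log n)$. The matching lower bound is Theorem 1. ∎

### A.4 Proof of Theorem 3

We first make the reversals of a ladder selectable from a single entrance and a single exit. We then connect many ladders so that the order in which they are visited cannot be anticipated.

**Property 8.** *There is a graph $\Lambda_h\supseteq L_h$ with at most $6h^h$ vertices, a source $a$ and a sink $a'$, with the following property. For each block $B$ of positive height, one can delete at most $2\lceil\log h\rceil+4$ vertices so that $a'$ remains reachable from $a$ and every remaining walk from $a$ to $a'$ contains the reversal of $B$.*

*Proof.* For each height $1\le j\le h$, list the blocks of that height from left to right as $B^1,\dots,B^m$. Add two new paths $x_1\to\dots\to x_m$ and $y_1\to\dots\to y_m$, with edges $x_i\to s_{B^i}$ and $t_{B^i}\to y_i$.

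Add a binary out-tree with root $a$ whose leaves are the first vertices of the $h$ paths $x$. Add a binary in-tree with root $a'$ whose leaves are the last vertices of the $h$ paths $y$. Choose both with $h-1$ internal vertices and depth at most $\lceil\log h\rceil$. The total number of vertices is at most $3h^h+2h^h+2h\le6h^h$.

Let $B=B^i$ have height $j$. In both trees, delete the siblings of the vertices on the branch for height $j$. Delete $x_{i+1}$ and $y_{i-1}$ if they exist, and delete $\mathrm{in}(B)$ and $\mathrm{out}(B)$.

A remaining walk from $a$ to $a'$ enters $L_h$ at some $s_{B^{i'}}$ with $i'\le i$ and leaves it at some $t_{B^{i''}}$ with $i''\ge i$. Forward edges of $L_h$ advance by one, so the walk cannot cross $\mathrm{in}(B)$ or $\mathrm{out}(B)$ from left to right. Hence $i'=i''=i$. Property 5 gives both the existence of a walk and the reversal. ∎

The next proof adapts the depth-first search argument of Ben-Eliezer et al. (2012).

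**Property 9.** *For every $r\ge1$ there is a graph $E_r$ with $3000r$ vertices and out-degrees at most $7$ with the following property. For any vertex sets $S_1,\dots,S_r$ of size at most $r$, there is a path $v_1\to\dots\to v_r$ with $v_j\notin S_j$ for all $j$.*

*Proof.* Let each vertex make seven independent uniform choices of a vertex, and draw an edge to each chosen vertex other than itself. We require the following condition.

$(*)$ For every set $Q$ with $|Q|\le2r$, fewer than $r$ vertices have at least four of their choices in $Q$.

It fails with probability at most
$$\binom{3000r}{2r}\binom{3000r}{r}\Big(\frac{35}{1500^4}\Big)^r\le\Big(\frac{35\cdot3000\,e^3}{1500^2}\Big)^r<1 .$$
Fix choices that satisfy $(*)$. Put $S^*_r=S_r$. For $j<r$, let $S^*_j$ consist of $S_j$ and the vertices with at least four choices in $S^*_{j+1}$. By $(*)$ and downward induction, $|S^*_j|\le2r$.

Maintain a path $v_1,\dots,v_j$ with $v_i\notin S^*_i$ and a set $T$ of discarded vertices, both initially empty. Repeat the following until $j=r$ or $|T|=r$.

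- If the path is empty, start it outside $S^*_1\cup T$.
- Otherwise, if some choice of $v_j$ lies outside $S^*_{j+1}$, $T$ and the path, extend the path by it.
- If there is no such choice, move $v_j$ to $T$.

Each step increases $2|T|+j$, so the process ends. The union $Q$ of $T$ and the path never shrinks. A discarded vertex had at most three choices in the next forbidden set, so it has at least four in $Q$. Ending with $|T|=r$ would contradict $(*)$. Hence the process ends with $j=r$. ∎

Build a graph $D$ by taking one copy of $\Lambda_h$, with terminals $a_v$ and $a'_v$, for each vertex $v$ of $E_r$. For each edge $u\to v$ of $E_r$, add a new vertex $e_{uv}$ and the edges $a'_u\to e_{uv}\to a_v$. Then $D$ has at most $3000r(6h^h+7)\le24000\,rh^h$ vertices. Put $f=2\lceil\log h\rceil+11$.

We claim that every $rf$-robust word for $D$ has length greater than $r^2\ell_h$. Suppose otherwise, and cut the word into $r$ consecutive windows of length at most $r\ell_h$. Let $S_j$ be the set of those $v$ for which window $j$ contains all reversals of the ladder at $v$. By Property 6, $|S_j|\le r$. Take the path $v_1,\dots,v_r$ from Property 9. For each $j$, choose a reversal $R_j$ of the ladder at $v_j$ that is not a subsequence of window $j$.

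In the copy at $v_j$, delete the vertices that select $R_j$. Also delete all vertices $e_{v_jv}$, except $e_{v_jv_{j+1}}$ when $j<r$. This removes at most $rf$ vertices. A walk from $a_{v_1}$ to $a'_{v_r}$ remains, and every such walk contains $R_1\cdots R_r$. By robustness, the word contains $R_1\cdots R_r$ as well. By induction on $j$, the embedding of $R_j$ starts in window $j$ or later, and so it ends after window $j$. For $j=r$ this is impossible, which proves the claim.

Every $rf$-robust word for $D$ thus has multiplicity at least $rh/48000$.

Let $n\ge192000k$, and let $h\ge2$ be the largest integer with $48000h^h\le n/k$. Then $h=\Omega(\log(n/k)/\log\log(n/k))$ and $f=O(\log\log(n/k))$. If $k<f$, Theorem 1 gives $\sigma_k(n)\ge h/2\ge kh/(2f)$. Otherwise take $r=\lfloor k/f\rfloor\ge k/(2f)$. The C-DMG $\widehat D$ has at most $n$ clusters, and Property 3 gives $\sigma_k(n)\ge kh/(96000f)$. ∎

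### A.5 Proof of Theorem 4

Listing all vertices $n$ times carries every path, so $\sigma_k(n)\le n+2$ by Property 2.

For the other bound we use a hierarchy of well-linked separators. The link between balanced separators and well-linked sets is classical (Reed, 1999), and Hoppenworth et al. (2025) use a related hierarchy for fault-tolerant preservers. The region-growing step follows Leighton and Rao (1999).

In a double tree, the *route* of a vertex $x$ is the set of vertices on the tree paths from $x$ to the root and from the root to $x$.

**Property 10.** *Let $K$ be strongly connected with $N$ vertices. There is a set $U\subseteq K$ such that every component of $K-U$ has at most $N/2$ vertices, and there is a random double tree of $K$ such that, for every $v\in K$,*
$$\sum_{x\in U}\Pr(v\text{ lies on the route of }x)\le40\log(2N).$$

*Proof.* Let $U$ be a smallest set with the first property, and put $m=|U|\ge1$.

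*Linkage.* Any two sets $A,B\subseteq U$ of equal size $q$ are joined by $q$ vertex-disjoint paths from $A$ to $B$. Otherwise, Menger's theorem gives a partition $K=K_1\cup S\cup K_2$ with $|S|<q$, no edge from $K_1$ to $K_2$, $A\subseteq K_1\cup S$ and $B\subseteq K_2\cup S$. Choose $i$ with $|K_i|\le N/2$, and put $U'=(U\setminus K_i)\cup S$. Then $|U'|\le m-q+|S|<m$. Each component of $K-U'$ lies in $K_i$ or in a component of $K-U$. This contradicts the minimality of $U$.

By the minimax theorem, it suffices to find, for each probability vector $\mu$ on $K$, a double tree with $\sum_{x\in U}\mu(\text{route of }x)\le40\log(2N)$. Give each vertex the integer weight $\omega(v)=1+\lfloor N\mu(v)\rfloor\ge N\mu(v)$. The total weight is at most $2N$. The length of a path is the weight of its vertices, endpoints included. Put
$$\varepsilon=\frac m{16N},\qquad R=1+\Big\lceil\frac{\log(2N)}\varepsilon\Big\rceil .$$

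*A central vertex.* We claim that for some $\rho$, the out-ball and the in-ball of radius $R$ around $\rho$ each contain more than $m/2$ vertices of $U$. Suppose not. Start with $K'=K$ and repeat the following step until $K'$ is empty.

Pick $\rho\in K'$. Assume that its out-ball in $K$ contains at most $m/2$ vertices of $U$, the other case being symmetric. Let $d(v)$ be the distance from $\rho$ to $v$ in $K'$, and define
$$B_i=\{v:d(v)<i\},\qquad S_i=\{v:d(v)-\omega(v)<i\le d(v)\},\qquad V_i=\sum_{1\le j<i}|S_j| .$$
Every edge of $K'$ leaving $B_i$ ends in $S_i$. A vertex $v$ lies in at most $\omega(v)$ of the sets $S_j$, so $V_i\le\omega(B_i\cup S_i)\le2N$. Also $V_2=1$. If $|S_i|>\varepsilon V_i$ held for all $2\le i\le R$, we would have $V_{R+1}>(1+\varepsilon)^{R-1}\ge2N$. So some $2\le i\le R$ satisfies $|S_i|\le\varepsilon\,\omega(B_i\cup S_i)$. Remove $B_i\cup S_i$, which contains $\rho$, from $K'$.

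Let $S$ be the union of the chosen sets $S_i$. Then $|S|\le2N\varepsilon=m/8$. Each component of $K-S$ lies in the first chosen set $B_i$ that it meets, so it has at most $m/2$ vertices of $U$.

Order these components topologically, and take the shortest prefix containing more than $m/8$ vertices of $U$. It contains at most $5m/8$ of them, so the remaining components contain at least $m/4$. By linkage, there are $\lfloor m/8\rfloor+1>|S|$ disjoint paths from the remaining components to the prefix. All of them must meet $S$. This contradiction proves the claim.

*The double tree.* Take shortest-path trees into and out of this $\rho$. The vertices of $U$ outside the out-ball can be reached from equally many vertices of $U$ inside it along disjoint paths, whose total length is at most $2N$. Hence
$$\sum_{x\in U}\mathrm{dist}(\rho,x)\le mR+2N\le20N\log(2N).$$
The same bound holds for the distances to $\rho$. Adding the two bounds and dividing by $N$ completes the proof. ∎

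Let $D$ have $n$ vertices, and put $\lambda=\lceil\log(2n)\rceil$. Define an ordered forest of *cells* as follows. Its roots are the components of $D$, in topological order. For a cell $K$, take the set $U_K$ from Property 10. The children of $K$ are the components of $K-U_K$, again in topological order. Each vertex lies in at most $\lambda$ cells and in exactly one set $U_K$.

A *round* is obtained by drawing the random double tree of each cell and concatenating their words in preorder. It contains every vertex and has multiplicity at most $2\lambda$.

Fix $Z$ with $|Z|\le k$ and a path $P$ from $s$ to $t$ in $D-Z$. Call a cell *hit* if it meets $Z$, and let $T$ be the union of the sets $U_K$ over the hit cells. For a hit cell $K$, call $x\in U_K$ *exposed* if its route meets $Z$ with probability greater than $1/4$. By Property 10, $U_K$ has at most $160\lambda|Z\cap K|$ exposed vertices. Since $\sum_K|Z\cap K|\le k\lambda$, there are at most $160k\lambda^2$ exposed vertices and at most $k\lambda$ hit cells.

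Cut $P$ into consecutive subpaths, called *legs*, by scanning it from $s$. Let $x$ be the first vertex not yet assigned to a leg.

1. If $x\notin T$, the leg is the maximal subpath from $x$ that avoids $T$.
2. If $x$ is exposed, the leg is $x$ alone.
3. If $x\in U_K$ is not exposed and $K$ is hit, the leg runs to the last non-exposed vertex of $U_K$ on $P$.

Each hit cell gives at most one leg of type 3, and no two legs of type 1 are consecutive. There are therefore at most $L=323k\lambda^2$ legs.

We claim that, for each leg, a round carries a walk with the same endpoints that avoids $Z$ with probability at least $1/2$. For type 2 this is certain. For type 3, it happens whenever the routes of both endpoints avoid $Z$.

For type 1 it is certain as well. The maximal cells that are not hit partition $D-T$. An edge between two of them goes forward in preorder, because sibling cells and root cells are ordered topologically. The leg thus visits these cells in preorder. Its part in each cell can be replaced by the walk through the root of that cell's double tree, and this walk avoids $Z$.

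Now concatenate $8L$ independent rounds, and use each round to attempt the first leg not yet completed. Conditionally on the past, each attempt succeeds with probability at least $1/2$. By Hoeffding's inequality, the word fails to carry a walk from $s$ to $t$ avoiding $Z$ with probability at most
$$\Pr\big(\mathrm{Bin}(8L,\tfrac12)<L\big)\le e^{-L}.$$
There are at most $(2n)^{k+2}\le2^{3k\lambda}<e^L$ triples $(s,t,Z)$. Some outcome is therefore $k$-robust. Its multiplicity is at most $16L\lambda=O(k\log^3(2n))$, and Property 2 turns it into a $k$-witness. ∎
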